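# Safety Proofs with Tolerance Transfer to Simulators for Generic Smooth, Fast-Sampled Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that is proved safe in differential dynamic logic (dL) can still crash in a numerical simulator of the same differential equation. This article studies when a proof excludes such crashes on an infinite time horizon. We consider smooth plants $x'=f(x,u)$ on a compact operating region and simulators with a fixed control period $T$. Proofs must tolerate a small deviation $\delta$ in the sensor reading, the applied action and the reaction time. Our main theorem holds for an open and dense set of the plants with $T\|\partial_x f\|<\pi$, in every dimension and even with a single actuator. For these plants, every such proof transfers to every simulator whose error per control cycle is at most a plant-dependent constant times $\delta$. Without the tolerance on the action, or without the tolerance on the reaction time, transfer fails on open sets of plants. We also give an exact criterion for transfer with linear tolerance, valid for all smooth plants.

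## 1 Introduction

Prebet, Teuber and Platzer [1] proved collision freedom for a highway model in dL [2] and then observed crashes in the accompanying simulator. Some crashes occurred although the car took the provably safe action, and they disappeared under a finer Euler discretization. These *Euler crashes* are one part of what [1] calls the *model-to-simulation gap*.

Convergence of the integrator does not close this gap. It yields a step size for each trip length, whereas a dL proof covers all trip lengths at once. Adding a disturbance to every differential equation does close it, but changes the physics that the proof relies on.

The model in [1] suggests another route, because its brake force and its reaction time may vary between control cycles. Can these two uncertainties account for the simulator's error? With one actuator they provide two numbers per cycle, while the error has one component for every state variable. We show that they nevertheless suffice for generic smooth, fast-sampled plants, if the proof also allows a small sensing error.

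**Contributions.** For smooth plants on a compact operating region and simulators with a fixed control period, we provide:

- *i)* An exact criterion for when a tolerance proportional to the simulator's error makes all safety proofs transfer on a neighbourhood of the region (Theorem 1).
- *ii)* Our main result: the criterion holds on an open, dense and prevalent set of the plants with $T\|\partial_xf\|<\pi$ (Theorem 2). No stability, hyperbolicity or controllability is assumed.
- *iii)* Open sets of counterexamples when actuator tolerance or timing tolerance is dropped, or when $\pi$ is replaced by a constant above $2\pi$ (Theorem 3).
- *iv)* For plants satisfying the criterion and memoryless controllers, the equivalence of safety with tolerance, safety in all accurate simulators, and the existence of a robust invariant built from boxes (Corollary 1).

The constants in i) and ii) do not depend on the controller, the safety property or the trip length. Controllers may be discontinuous, like a neural network with an argmax output. Genericity refers to perturbations of all components of $f$. Plants with prescribed structure, such as exact kinematics, must be checked with Theorem 1.

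**Related Work.** Recent completeness results for dL treat robust reachability [3] and robust safety of differential equations in bounded time [4]. Finite precision in the controller is addressed in [5], and limit sets of hybrid simulations are studied in [6]. Infinite-horizon verification becomes tractable when every state variable is disturbed [7,8]. Input perturbations can replace such disturbances under controllability assumptions [9,10], and control systems have shadowing under uniform hyperbolicity [11]. Theorem 2 needs none of these assumptions.

For diffeomorphisms without inputs, Lipschitz shadowing is equivalent to structural stability [12], and shadowing fails on open sets [13,14]. So the analogue of Theorem 2 is false there. Theorem 1 is a version with inputs of the criteria of Mañé [15] and of Pilyugin and Tikhomirov [12,16]. Its necessity proof follows the linearization argument of the latter.

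The count of equations behind Theorem 2 resembles the proofs that systems with more outputs than inputs are generically observable [17,18]. A sampled version needs a further output [19]. In our setting the one spare equation comes from timing. It is tied to $f$ itself and is vacuous at equilibria. Generic singular trajectories for measurable inputs are studied in [20].

## 2 Background

This section defines models with tolerance and their simulators (Section 2.1). It then reduces the transfer of safety proofs to a property of runs (Section 2.2).

### 2.1 Plants, Models and Simulators

Fix $n,m\ge1$, a period $T>0$ and a compact *operating region* $Z\subset\mathbb R^n\times\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $S^\rho$ for the union of the closed $\rho$-balls centred in $S$. The space $\mathcal C=C^\infty(\mathbb R^{n+m},\mathbb R^n)$ carries the topology of locally uniform convergence of all derivatives. It is a separable Fréchet space.

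For $f\in\mathcal C$, let $\varphi(x,u,t)$ be the solution of $x'=f(x,u)$ with constant $u$, and let $F(x,u)=\varphi(x,u,T)$.

**Definition 1 (Plants).** A *plant* is an $f\in\mathcal C$ whose solutions from $Z$ exist on $[0,T]$. It is *fast-sampled* if $T\|\partial_xf\|<\pi$ at all points of these solutions. The fast-sampled plants form an open set $\mathcal N\subset\mathcal C$.

Hybrid programs are built from tests $?\phi$, assignments $x:=\theta$, nondeterministic assignments $x:=*$, differential equations, choice, sequencing and repetition $\alpha^*$. The dL formula $[\alpha]\phi$ says that $\phi$ holds after all executions of $\alpha$ [2].

A *controller* $\mathsf{ctrl}$ is a hybrid program that reads an observation $\hat x$ and its own memory, writes an action $u$ and its own memory, and ends with the test $(\hat x,u)\in Z$. It comes with formulas $\mathsf{init}$ and $\mathsf{safe}$ over $\hat x$ and the memory. Real constants are allowed. For $0<\delta<T$ define

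$$
\begin{aligned}
\mathsf{sense}_\delta&\equiv \hat x:=*;\ ?\,|\hat x-x|\le\delta\\
\mathsf{act}_\delta&\equiv v:=*;\ ?\,|v-u|\le\delta\\
\mathsf{dyn}_\delta&\equiv t:=0;\ \{x'=f(x,v),\,t'=1\ \&\ t\le T+\delta\};\ ?\,t\ge T-\delta\\
\mathsf{model}_\delta&\equiv \mathsf{sense}_\delta;\ ?\mathsf{init};\ (\mathsf{ctrl};\mathsf{act}_\delta;\mathsf{dyn}_\delta;\mathsf{sense}_\delta)^*.
\end{aligned}
$$

The controller is *safe with tolerance $\delta$* if $[\mathsf{model}_\delta]\,\mathsf{safe}$ is valid. A proof without the lower bound on $t$, as is customary in dL, implies this.

A *simulator of accuracy $\eta$* starts in $\mathsf{init}$. In each cycle it runs $\mathsf{ctrl}$ and then replaces $\hat x$, possibly nondeterministically, by a point within $\eta$ of $F(\hat x,u)$. The controller is *safe in the simulator* if $\mathsf{safe}$ holds after any number of cycles. An integrator of order $p$ with step size $h$ has accuracy $O(h^p)$ on $Z$. Rounding errors add to $\eta$.

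*Example.* Take $x_1'=x_2$, $x_2'=-x_1$ with $T=1$, an action without effect, and the region $|x|\le3$. Let $\mathsf{init}$ be $|\hat x|=1$ and $\mathsf{safe}$ be $|\hat x|\le2$. Since $|x|$ is conserved, the system is safe with tolerance $1/2$. Each Euler step multiplies $|x|$ by $\sqrt{1+h^2}$, so the simulation crashes for every step size. Tolerance alone therefore does not guarantee transfer.

### 2.2 Shadows

**Definition 2 (Runs and Shadows).** An *$\eta$-run in $Z$* is a sequence $x_0,u_0,\dots,u_{N-1},x_N$ of any length, with $(x_k,u_k)\in Z$ and $|x_{k+1}-F(x_k,u_k)|\le\eta$ for $k<N$. A *$\delta$-shadow* of it consists of $y_k,v_k,\tau_k$ with

$$y_{k+1}=\varphi(y_k,v_k,\tau_k),\qquad |y_k-x_k|\le\delta,\quad|v_k-u_k|\le\delta,\quad|\tau_k-T|\le\delta .$$

The *gap* $\gamma_Z(\eta)$ is the infimum of the $\delta\in(0,T)$ for which every $\eta$-run in $Z$ has a $\delta$-shadow, with $\inf\emptyset=\infty$.

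The gap measures exactly how much tolerance safety proofs need.

**Lemma 1 (Transfer Is Shadowing).** *If every $\eta$-run in $Z$ has a $\delta$-shadow, then every controller that is safe with tolerance $\delta$ is safe in every simulator of accuracy $\eta$. If some $\eta$-run has no $\delta$-shadow, then some controller is safe with tolerance $\delta$ and unsafe along this run.*

*Proof.* Given a simulation and its shadow, let the model use states $y_k$, observations $x_k$, applied actions $v_k$ and durations $\tau_k$. The controller can make the same choices as in the simulation. Both executions end with the same observation and memory, so $\mathsf{safe}$ holds.

Conversely, let the controller keep a counter $k$. While $k<N$, it tests $\hat x=x_k$, outputs $u_k$ and increments $k$. Let $\mathsf{init}$ be $k=0\wedge\hat x=x_0$, and let $\mathsf{safe}$ be $\neg(k=N\wedge\hat x=x_N)$. The given run violates $\mathsf{safe}$. An execution of $\mathsf{model}_\delta$ that violates $\mathsf{safe}$ would be a $\delta$-shadow. ∎

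## 3 A Criterion for Transferring Safety Proofs

This section identifies the obstruction to a linear gap (Section 3.1) and proves that it is the only one (Section 3.2).

### 3.1 Blind Runs

Along a run, write $A_k=\partial_xF(x_k,u_k)$ and $B_k=\partial_uF(x_k,u_k)$. The matrix $A_k$ is invertible. The derivative of the end point with respect to the duration is $A_kf(x_k,u_k)$.

**Definition 3 (Blind Run).** A *blind run* in $Z$ is a sequence $(x_k,u_k)_{k\in\mathbb Z}$ in $Z$ with $x_{k+1}=F(x_k,u_k)$, together with a bounded nonzero sequence of row vectors $\lambda_k$, such that for all $k$

$$\lambda_k=\lambda_{k+1}A_k,\tag{1}$$
$$\lambda_{k+1}B_k=0,\tag{2}$$
$$\lambda_kf(x_k,u_k)=0.\tag{3}$$

We call (2) the *actuator equations* and (3) the *timing equation*. They say that neither tolerance affects the error component measured by $\lambda$, to first order. By (1), every $\lambda_k$ is nonzero. In the example, the radial direction $\lambda_k=x_k^\top$ gives a blind run.

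**Theorem 1 (Transfer Criterion).** *Let $f$ be a plant, not necessarily fast-sampled.*

*(a) If $Z$ contains no blind run, there are $\rho,C,\eta_0>0$ such that every $\eta$-run in $Z^\rho$ with $\eta\le\eta_0$ has a $C\eta$-shadow.*

*(b) If $Z$ contains a blind run, then for every small $\rho>0$ we have $\gamma_{Z^\rho}(\eta)/\eta\to\infty$ as $\eta\to0$.*

### 3.2 Proof of the Criterion

Fix a run of length $N$. Let $z=(\xi,w)$ consist of state corrections $\xi_0,\dots,\xi_N$ and corrections $w_0,\dots,w_{N-1}\in\mathbb R^m\times\mathbb R$ of action and duration. Products carry the maximum of the Euclidean norms of their factors, and row vectors carry the dual norm. A $\delta$-shadow is a zero of norm at most $\delta$ of the map

$$E(z)_k=x_{k+1}+\xi_{k+1}-\varphi\big(x_k+\xi_k,\,(u_k,T)+w_k\big),\qquad 0\le k<N.$$

Its derivative at $0$ is

$$(\mathcal Lz)_k=\xi_{k+1}-A_k\xi_k-\tilde B_kw_k,\qquad \tilde B_k=\big(B_k,\ A_kf(x_k,u_k)\big).$$

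The map $\mathcal L$ is onto, even with $w=0$. Let $\kappa$ be the least constant such that every $e$ has a preimage of norm at most $\kappa\|e\|$. By finite-dimensional duality, $\kappa$ is also the least constant with

$$\sum_{k=1}^N|\lambda_k|\le\kappa\sum_{k=0}^Nr_k\qquad\text{for all row vectors }\lambda_1,\dots,\lambda_N.\tag{4}$$

Here $\lambda_0=0$, $r_N=|\lambda_N|$, and $r_k=|\lambda_k-\lambda_{k+1}A_k|+|\lambda_{k+1}\tilde B_k|$ for $k<N$.

*Proof of (a).* We claim that there is an integer $R$ such that, for all $1/R$-runs in $Z^{1/R}$, all $\lambda$, and all $R\le k\le N-R$,

$$|\lambda_k|\le\tfrac12\max_{|i-k|\le R}|\lambda_i|+R\sum_{|i-k|\le R}r_i .$$

Otherwise take a counterexample for each large $R$, shift $k$ to $0$, and scale the maximum to $1$. Then $|\lambda_0|>1/2$, and the residuals in the window sum to less than $1/R$. A diagonal subsequence converges to a blind run in $Z$, a contradiction.

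Fix such an $R$. The matrices $A_k^{\pm1}$ are uniformly bounded. For $k<R$ we can therefore bound $\lambda_k$ by the residuals, propagating from $\lambda_0=0$. For $k>N-R$ we propagate from $\lambda_N$. Hence there is a constant $D$, independent of the run, with

$$|\lambda_k|\le\tfrac12\max_{|i-k|\le R}|\lambda_i|+D\sum_{|i-k|\le R}r_i\qquad(0\le k\le N),$$

where indices are restricted to $[0,N]$. Iteration gives

$$|\lambda_k|\le D\sum_{l\ge1}2^{1-l}\sum_{|i-k|\le lR}r_i.$$

Summing over $k$ shows $\kappa\le K:=D(8R+2)$.

It remains to apply Graves' iteration [21]. By compactness, $\|DE(z)-\mathcal L\|\le H\|z\|$ on a ball, where $H$ and the radius are independent of the run. Let $\eta\le1/R$ be so small that $2K\eta$ is below this radius and below $T$, and that $4HK^2\eta\le1$. Put $z_0=0$ and choose $z_{i+1}$ with

$$\mathcal L(z_{i+1}-z_i)=-E(z_i),\qquad\|z_{i+1}-z_i\|\le K\|E(z_i)\|.$$

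We have $\|E(z_0)\|\le\eta$. By induction, $\|z_i\|\le2K\eta$ and

$$\|E(z_{i+1})\|\le 2HK\eta\,\|z_{i+1}-z_i\|\le\tfrac12\|E(z_i)\|.$$

The limit of the $z_i$ is a $2K\eta$-shadow.

*Proof of (b).* Let $\kappa_j$ be the constant of the segment $-j\le k\le j$ of a blind run. By (4),

$$\sum_{-j<k\le j}|\lambda_k|\le\kappa_j\big(|\lambda_{-j}|+|\lambda_j|\big).$$

If the $\kappa_j$ were bounded, then $\lambda$ would be summable. The right side would then tend to $0$, forcing $\lambda=0$. So the $\kappa_j$ are unbounded.

Suppose that $\gamma_{Z^\rho}(2s)<Cs$ along a sequence $s\to0$. Fix $j$. Choose $e$ of norm $1$ all of whose preimages have norm at least $\kappa_j$, and solve $\mathcal L(\xi,0)=e$. For small $s$, the states $x_k+s\xi_k$ and the actions $u_k$ form a $2s$-run in $Z^\rho$. Its shadow gives $z_s$ with $\|z_s\|\le Cs$ and $E(s(\xi,0)+z_s)=0$. Since $E(0)=0$, every limit point $z$ of $z_s/s$ satisfies $\mathcal Lz=-e$. Thus $\kappa_j\le C$ for all $j$, a contradiction. ∎

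## 4 Transfer for Generic Plants

This section proves that blind runs are exceptional. After stating the result (Section 4.1), we collect tools for counting equations (Section 4.2) and for perturbing a plant (Section 4.3). We then exclude every possible shape of a blind run (Section 4.4).

### 4.1 The Generic Transfer Theorem

*Shy* sets are the analogue of null sets in infinite dimension, and their complements are called *prevalent* [22]. We use three facts from [22]. A Borel set is shy if it meets every translate of some nonzero finite-dimensional subspace in a Lebesgue null set. Subsets and countable unions of shy sets are shy. Shy sets have empty interior.

**Theorem 2 (Generic Transfer).** *Let $n,m\ge1$, let $T>0$ and let $Z$ be compact. The fast-sampled plants without a blind run in $Z$ form an open and dense subset of $\mathcal N$, whose complement in $\mathcal N$ is shy.*

*For each such plant there are $C,\eta_0>0$ with the following property. For $0<\eta\le\eta_0$, every controller that is safe with tolerance $C\eta$ is safe in every simulator of accuracy $\eta$.*

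In particular, for small $\delta$, Euler's method with step size at most a constant times $\delta$ inherits all proofs with tolerance $\delta$.

The second part follows from Theorem 1(a) and Lemma 1. The idea for the first part is a count. Each new action in a blind run contributes $m$ unknowns and $m$ actuator equations, and the timing equation makes the system overdetermined. The difficulty is that a run may reuse actions and states, or traverse overlapping pieces of one orbit. Its equations are then dependent.

### 4.2 Overdetermined Systems

Call a map $\Phi$ from an open subset of $\mathcal N\times\mathbb R^a$ to $\mathbb R^b$ *admissible* if $\Phi$ and its derivative in each fixed direction are continuous. All maps below are built from $f$, its flow and their derivatives. They are admissible by smooth dependence of solutions on parameters. The next lemma is the usual parametric transversality argument.

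**Lemma 2 (Too Many Equations).** *Let $\Phi$ be admissible, and let $\Sigma\subset\mathbb R^b$ be semialgebraic of codimension greater than $a$. The set of $f$ for which there is a $\theta$ with $\Phi(f,\theta)\in\Sigma$ and $D\Phi(f,\theta)$ onto is shy.*

*Proof.* Let $D\Phi(f_0,\theta_0)$ be onto. Choose a nonzero finite-dimensional subspace $\mathcal P\subset\mathcal C$ such that its restriction to $\mathcal P\times\mathbb R^a$ is onto. This persists on a closed neighbourhood $\mathcal W\times\Theta$ of $(f_0,\theta_0)$ with $\Theta$ compact.

The set $\Sigma$ is a countable union of compact subsets $\Sigma_i$ of submanifolds of codimension greater than $a$. Let $\mathcal S_i$ be the set of $f\in\mathcal W$ with $\Phi(f,\theta)\in\Sigma_i$ for some $\theta\in\Theta$. It is closed.

For any $f$, the corresponding solutions in $(f+\mathcal P)\times\mathbb R^a$ lie in a $C^1$ manifold of dimension less than $\dim\mathcal P$. Their projection to $f+\mathcal P$ is null, so $\mathcal S_i$ is shy. By separability, countably many such neighbourhoods cover all points where $D\Phi$ is onto. ∎

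**Lemma 3 (Uncontrollable Modes).** *Let $d,k,j\ge1$. Consider the pairs $(M,B)\in\mathbb R^{d\times d}\times\mathbb R^{d\times k}$ that admit a nonzero complex row vector $\nu$ with $\nu B=0$ and one further condition.*

*(a) If the condition is $\nu M=\zeta\nu$ with $|\zeta|=1$, these pairs form a semialgebraic set of codimension at least $k+1$. The same holds with $\operatorname{Re}\zeta=0$ in place of $|\zeta|=1$.*

*(b) If the condition is $\nu M^j=\zeta\nu$ with $\zeta\ne0$, they form a semialgebraic set of codimension at least $k$.*

*Proof.* The sets are semialgebraic by quantifier elimination.

(a) There are finitely many real values of $\zeta$, and for them $\nu$ can be taken real. Up to scale, $\nu$ has $d-1$ parameters and imposes $d+k$ independent affine conditions on $(M,B)$. For nonreal $\zeta$, the vectors $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ are independent. Then $(\nu,\zeta)$ has $2d-1$ real parameters up to scale and imposes $2d+2k$ conditions.

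(b) We count over $\mathbb C$. The polynomial $t^j-\zeta$ has simple roots. So $\nu=\nu_1+\dots+\nu_s$, where the $\nu_i$ are independent left eigenvectors of $M$ whose eigenvalues differ by $j$-th roots of unity. There are finitely many choices of $s$ and of these roots. The tuple $(\nu_i)$ up to a common factor, together with one eigenvalue, has $sd$ parameters. It imposes $sd$ independent conditions on $M$ and $k$ on $B$.

The complex pairs therefore lie in a variety of codimension at least $k$. The real points of a variety have real dimension at most its complex dimension. ∎

### 4.3 Perturbing the Plant Along a Run

Fix $f\in\mathcal N$ and a blind run. Its *graph* $\mathcal G$ has the distinct states $x_k$ as vertices and the distinct pairs $(x_k,u_k)$ as edges. The edge $(x,u)$ leads from $x$ to $F(x,u)$ and has *colour* $u$. The graph is connected.

Since $F(\cdot,u)$ is injective, each vertex has at most one incoming and one outgoing edge of each colour. A cycle of a single colour is therefore of one of two kinds:

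- a *rest loop*, which is one edge $(x,u)$ with $f(x,u)=0$;
- a *ring*, which consists of $q$ edges on a nonconstant closed orbit of minimal period $P$, with $qT=jP$ for an integer $j\ge1$.

Closed orbits of different colours count as different. Distinct rings share no edge, and distinct rings of the same colour share no vertex.

*Every ring has at least three edges.* This follows from Yorke's period bound [23], whose proof is short. The edges of the ring cover the closed orbit, so $\|\partial_xf\|\le\Lambda<\pi/T$ on it. The velocity $x'$ has mean zero and satisfies $|x''|\le\Lambda|x'|$. Wirtinger's inequality gives $P\ge2\pi/\Lambda>2T$.

A *lap* is a triple $(y,u,P)$, where $y$ is a vertex of a ring of colour $u$ and minimal period $P$. We treat it as an extra loop at $y$. Let $\varphi(e)$ denote $\varphi(x,u,T)$ for an edge $e=(x,u)$, and $\varphi(y,u,P)$ for a lap. Let $\Delta_g$ denote the derivative with respect to $f$ in the direction $g\in\mathcal C$, with all arguments held fixed.

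**Lemma 4 (Independent Perturbations).** *Let $\mathcal E$ be a finite set of edges and laps that contains no complete ring and at most one lap per closed orbit. Let $U\subset\mathbb R^m$ be a finite set containing its colours.*

*(a) The values $\Delta_g\varphi(e)$, $e\in\mathcal E$, can be prescribed arbitrarily.*

*(b) The values $\Delta_g\partial_u\varphi(e)$, $e\in\mathcal E$, can be prescribed arbitrarily by a $g$ that vanishes on $\mathbb R^n\times U$. Such a $g$ changes none of $f,\varphi,\partial_x\varphi$ at the colours in $U$.*

*Proof.* With $Y(t)=\partial_x\varphi(x,u,t)$, variation of constants gives

$$\Delta_g\varphi(x,u,\sigma)=\int_0^\sigma Y(\sigma)Y(t)^{-1}g\big(\varphi(x,u,t),u\big)\,dt.\tag{5}$$

Multiplying $g$ by a function of $u$ multiplies (5) by the same function. So we may treat one colour at a time and suppress $u$.

(a) For a rest loop with $L=\partial_xf(x)$, the variation is $\big(\int_0^Te^{tL}dt\big)g(x)$. This matrix is invertible, because the eigenvalues of $TL$ have modulus less than $\pi$.

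For a lap, let $\psi$ be a bump function of integral $1$ supported in $(0,P)$. The closed orbit is an embedded circle. Hence for any vector $\xi$ there is a $g$, supported near the orbit, with $g(\varphi(y,t))=\psi(t)Y(t)\xi$. Its variation is $Y(P)\xi$, which is arbitrary. The equilibria and closed orbits involved are disjoint, so all rest loops and laps can be given their prescribed values at once.

The remaining edges form vertex-disjoint directed paths that contain no equilibrium. We correct their variations by an infinitesimal change of coordinates. For a smooth vector field $X$, take $g=(\partial_xX)f-(\partial_xf)X$. Then $\frac{d}{dt}X(\varphi)=(\partial_xf)X(\varphi)+g(\varphi)$, and hence

$$\Delta_g\varphi(x,\sigma)=X(\varphi(x,\sigma))-Y(\sigma)X(x).\tag{6}$$

Set $X=0$ at the vertices of the rest loops and laps. By (6), their variations are then unaffected. Each path lies on one orbit, so it contains at most one of these vertices. Start at that vertex, or at any vertex if there is none. Moving along the path in both directions, solve (6) for $X$ at the next vertex so that each edge receives its required correction. Finally, interpolate these finitely many values smoothly.

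(b) Fix a colour $c$ and a coordinate $l$. Let $\chi$ equal $1$ near $c$ and $0$ near the rest of $U$. Take $g=(u_l-c_l)\chi(u)g_0(x)$. By (5), $\Delta_g\partial_{u_l}\varphi(e)=\Delta_{g_0}\varphi(e)$ at colour $c$. The other columns and the other colours are unaffected. Now apply (a) and sum over $c$ and $l$. ∎

### 4.4 Genericity Proof

We prove the first part of Theorem 2.

*Openness.* Let $f_i\to f$ in $\mathcal N$, where each $f_i$ has a blind run. Scale and shift these runs so that $\sup_k|\lambda_k|=1$ and $|\lambda_0|\ge1/2$. A diagonal subsequence converges to a blind run of $f$.

*Shyness and density.* From any blind run we construct a system as in Lemma 2, together with a solution at which $D\Phi$ is onto. Each system is specified by finite combinatorial data, a choice of coordinates and rational numbers $P/T$. So only countably many systems occur, and Lemma 2 finishes the proof.

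**Case 1: $\mathcal G$ has infinitely many colours.** Take a finite segment of the run with $s\ge2n$ colours, and shift it to begin at $k=0$. The unknowns are $x_0$, the vector $\lambda_0$ with one coordinate normalized to $1$, and the $s$ colours. These are $2n-1+sm$ unknowns. Together with $f$, they determine $x_k$ and $\lambda_k$ on the segment.

Impose the actuator equations at one step of each colour. Let $k_1<\dots<k_{2n}$ be the first occurrences of the first $2n$ colours, and impose the timing equation at these steps. This makes $sm+2n$ equations.

Consider a perturbation $g$ supported near the colour $u_{k_i}$. It does not affect $x_k$ or $\lambda_k$ for $k\le k_i$. It leaves the earlier timing equations unchanged, and it changes the $i$-th one by $\lambda_{k_i}g(x_{k_i},u_{k_i})$, which is arbitrary. By triangularity, the derivative of the timing equations is onto.

Since $\lambda_{k+1}\ne0$, Lemma 4(b) lets us vary the actuator equations arbitrarily without changing the timing equations. So $D\Phi$ is onto.

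**Case 2: $\mathcal G$ has finitely many colours and infinitely many edges.** Some colour has infinitely many edges. Deleting one edge from each ring still leaves infinitely many. So we can choose $2n+1$ edges of this colour that contain no complete ring.

Take a segment containing them, with $s$ colours and the unknowns of Case 1. Impose the actuator equations at one occurrence of each chosen edge and at one step of every other colour. These are $(s+2n)m>2n-1+sm$ equations. Their derivative is onto by Lemma 4(b).

From now on $\mathcal G$ is finite, with vertex set $V$ and $s$ colours. Form $\mathcal E$ from its edges by deleting one edge of each ring and adding one lap for each closed orbit that carries a ring. The edges that remain still connect $V$, and Lemma 4 applies to $\mathcal E$.

**Case 3: $|\mathcal E|>|V|$.** Take a segment beginning at $k=0$ that contains all colours. The unknowns are now all vertices, the colours and the normalized $\lambda_0$. Their number is $n|V|+sm+n-1$. Define $\lambda_k$ by (1), evaluating $A_k$ and $B_k$ at the unknown vertex and colour of step $k$.

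For each $e\in\mathcal E$, require that $\varphi(e)$ equals the head of $e$. Impose also the actuator equations at one step of each colour. This makes at least $n|V|+n+sm$ equations. The first group can be varied arbitrarily by Lemma 4(a). The second can be varied arbitrarily, leaving the first unchanged, by Lemma 4(b).

**Case 4: $|\mathcal E|\le|V|$ and there is no ring.** Then $\mathcal G$ has at most one cycle, even as an undirected graph. Every closed directed walk decomposes into simple cycles, so it runs around that cycle. The run repeats vertices both in the distant past and in the distant future. Hence some vertex of the cycle is visited arbitrarily early and arbitrarily late, and the whole run lies on the cycle.

Thus the run has a period $N$ with $x_0,\dots,x_{N-1}$ distinct. Put $M=A_{N-1}\cdots A_0$. The values $\lambda_N$ of the bounded solutions of (1)–(3) along this run form a nonzero subspace. It is invariant under $M^{\pm1}$, with bounded orbits in both directions. Its complexification therefore contains a $\nu\ne0$ with

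$$\nu M=\zeta\nu,\qquad|\zeta|=1,\qquad \nu A_{N-1}\cdots A_{k+1}B_k=0\quad(0\le k<N).$$

*One colour.* The cycle is a rest loop $(x,u)$, and $M=e^{TL}$ with $L=\partial_xf(x,u)$. The spectrum of $TL$ lies in the open disc of radius $\pi$. So $TL$ is the principal logarithm of $M$ and hence a polynomial in $M$. It follows that $\nu L=\mu\nu$ with $\operatorname{Re}\mu=0$. Moreover,

$$0=\nu B_0=\Big(\int_0^Te^{t\mu}dt\Big)\,\nu\,\partial_uf(x,u),$$

and the integral is nonzero.

Take $\Phi=(f,\partial_xf,\partial_uf)(x,u)$, with the $n+m$ unknowns $(x,u)$. Its derivative is onto. By Lemma 3(a), its value lies in a fixed set of codimension at least $n+m+1$.

*Several colours.* Shift the run so that $u_{N-1}\ne u_0$. Let $\mathbf B$ be the $n\times sm$ matrix formed by the blocks $A_{N-1}\cdots A_{k+1}B_k$, for one step $k$ of each colour. Take the vertices and colours as $nN+sm$ unknowns, set $x_N=x_0$, and let

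$$\Phi=\big((F(x_k,u_k)-x_{k+1})_{k<N},\ M,\ \mathbf B\big).$$

By Lemma 3(a), its value lies in a fixed set of codimension at least $nN+sm+1$.

The first component can be varied arbitrarily by Lemma 4(a). For the second, use (6) in the colour $u_{N-1}$ only. Choose $X$ supported near $x_0$, with $X(x_0)=0$ and $\partial_xX(x_0)=W$. The last edge is the only edge of this colour that touches $x_0$. So the first component is unchanged, while $\Delta_gM=WM$ is arbitrary. Finally, Lemma 4(b) varies $\mathbf B$ arbitrarily and changes nothing else.

**Case 5: $|\mathcal E|\le|V|$ and there is a ring.** Now $\mathcal E$ consists of a spanning tree and exactly one lap. All rings thus lie on one closed orbit and are vertex-disjoint. The graph $\mathcal G$ is a tree plus one edge per ring, so the rings span its cycle space. Every closed directed walk therefore uses only ring edges and stays on one ring.

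After a shift, the run stays on a single ring for all $k\ge0$. Let this ring have colour $u$, length $q$ and minimal period $P$, with $qT=jP$. A nonconstant closed orbit requires $n\ge2$. Put $y=x_0$ and

$$M=\partial_x\varphi(y,u,P),\qquad\mathbf B=\big(A_0^{-1}B_0,\ A_0^{-1}A_1^{-1}B_1\big).$$

The vectors $\lambda_0$ whose solution of (1) satisfies (2) and (3) for all $k\ge0$ form a nonzero subspace. Shifting by $q$ steps shows that it is invariant under $M^{-j}$. Its complexification thus contains a $\nu\ne0$ with

$$\nu M^j=\zeta\nu,\quad\zeta\ne0,\qquad\nu f(y,u)=0,\qquad\nu\mathbf B=0 .$$

Because $Mf(y,u)=f(y,u)$, the matrix $M$ cannot be varied freely, so we pass to a quotient. Fix a coordinate hyperplane transverse to $f(y,u)$, with inclusion $\iota$. Let $\Pi$ be the projection onto it along $f(y,u)$, and let $\bar M=\Pi M\iota$. Then $\Pi M=\bar M\Pi$, and $\bar M$ is invertible. Also $\nu=\bar\nu\Pi$ for $\bar\nu=\nu\iota$. Hence $\bar\nu\bar M^j=\zeta\bar\nu$ and $\bar\nu\,\Pi\mathbf B=0$.

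Take the $n+m$ unknowns $(y,u)$, set $x_1=F(y,u)$, keep $P$ fixed, and let

$$\Phi=\big(\varphi(y,u,P)-y,\ \bar M,\ \Pi\mathbf B\big).$$

By Lemma 3(b), its value lies in a fixed set of codimension at least $n+2m>n+m$.

The first component can be varied arbitrarily by Lemma 4(a). For the second, let $\bar W$ be any $(n-1)\times(n-1)$ matrix and put $W=\iota\bar W\Pi$. With $\psi$ as in Lemma 4, choose $g$ vanishing on the closed orbit such that

$$\partial_xg\big(\varphi(y,u,t),u\big)=\psi(t)\,Y(t)WY(t)^{-1}.$$

Such a $g$ exists, because the orbit is an embedded circle and this matrix annihilates its tangent $Y(t)f(y,u)$. The orbit and $\Pi$ are unchanged, and $\Delta_gM=MW$. So $\Delta_g\bar M=\bar M\bar W$ is arbitrary.

Finally, the first two edges do not form a complete ring, since $q\ge3$. Lemma 4(b) therefore varies $\Pi\mathbf B$ arbitrarily and changes nothing else.

These cases cover every blind run. ∎

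## 5 Necessity of the Assumptions

The count in Section 4.1 has only one equation to spare. This section shows that both tolerances are needed, as is some bound on the sampling period.

**Theorem 3 (Open Sets of Counterexamples).** *Let $T=1$.*

*(a) For $n=m=1$, there are a box $Z$ and a nonempty open subset of $\mathcal N$ with the following property. For each of its plants and every sufficiently small step size $h$ with $1/h\in\mathbb N$, some run of Euler's method in $Z$ has no $1/8$-shadow with all $\tau_k=T$.*

*(b) For $n=m=1$, there are a box $Z$ and a nonempty open subset of $\mathcal N$ with the following property. For each of its plants and every $\eta>0$, some $\eta$-run in $Z$ has no $1/8$-shadow with all $v_k=u_k$.*

*(c) If $\pi$ in Definition 1 is replaced by any constant greater than $2\pi$, then Theorem 2 fails for $n=m=2$ and a suitable $Z$.*

The proof of Lemma 1 also applies with one tolerance removed. So for each small step size, (a) gives a controller that is safe with sensor and actuator tolerance $1/8$ and still has an Euler crash.

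*Proof.* (a) The run will first contract any initial offset, then make one Euler error that the actuator cannot undo, and then amplify this error.

Let $\ell=\ln\frac32$ and $Z=[-11,2]\times[0,5]$. Put

$$f_1=-\ell(x+10),\quad f_2=\ell(x+30),\quad f_3=\ell(x+\tfrac32),\quad f_4=\ell(x-\tfrac32).$$

Let $f^0=\sum_{i=1}^4\chi_i(u)\big(f_i(x)+(u-i)^2\big)$, where the $\chi_i$ are a smooth partition of unity with $\chi_i=1$ for $|u-i|\le1/3$. Then $f^0\in\mathcal N$. For $|u-i|\le1/4$, its map $F$ is a positive multiple of $(u-i)^2$ plus, respectively,

$$\tfrac23(x+10)-10,\qquad\tfrac32x+15,\qquad\tfrac32x+\tfrac34,\qquad\tfrac32x-\tfrac34.$$

Let $f$ be close to $f^0$, and let $x\in[-12,3]$. The minimum $G_i(x)$ of $F(x,u)$ over $|u-i|\le1/4$ is attained at the unique critical point $u^{(i)}(x)$, which is within $1/8$ of $i$. We have $0<G_1'\le0.7$, and $1.4\le G_i'\le1.6$ for $i\ge2$. By the implicit function theorem, $f=\partial_uf=0$ has a solution $(x^*,u^*)$ near $(-10,1)$. It satisfies $u^*=u^{(1)}(x^*)$ and $G_1(x^*)=x^*$.

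Over one cycle, Euler's method differs from $F$ by $h\,e_f(x,u)+O(h^2)$, uniformly on $Z$ [24, Sect. II.8]. The coefficient $e_f$ is obtained from a linear differential equation along the solution and depends continuously on $f$. For $x'=\ell(x-c)$ it equals $-\beta(x-c)$, where $\beta=\frac34\ell^2$.

Consider the following Euler run, for $f$ close to $f^0$ and small $h$.

1. Stay at $x^*$ with action $u^*$ for $N$ cycles. Euler's method is exact here.
2. Apply $u^{(2)}(x^*)$ once. The state moves into $[-1,1]$, and the Euler error is at most $-10\beta h$.
3. From then on apply $u^{(3)}(x)$ if $x<0$, and $u^{(4)}(x)$ otherwise. The state stays in $[-1,1]$, and each Euler error has modulus at most $2\beta h$.

A $1/8$-shadow with $\tau_k=1$ satisfies $y_{k+1}\ge G_i(y_k)$ for the branch $i$ in use. Put $d_k=y_k-x_k$. In the first phase $d_{k+1}\ge0.7\min(d_k,0)$, so $d_N\ge-0.7^N/8$. For large $N$ it follows that

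$$d_{N+1}\ge-0.2\cdot0.7^N+10\beta h\ge6\beta h.$$

In the third phase, $d_{k+1}-5\beta h\ge1.4\,(d_k-5\beta h)$. So $d_k$ eventually exceeds $1/8$, and a long enough run has no such shadow.

(b) Let $f^0=x^2+u$ and $Z=[-\frac14,\frac14]^2$. Solutions from $Z$ stay in $(-1,1)$ up to time $1$, so $f^0\in\mathcal N$. For $f$ close to $f^0$, the equations $f=\partial_xf=0$ have a solution $(x^*,u^*)$ near the origin. By strict convexity, $f(x,u^*)>0$ on $[-1,1]\setminus\{x^*\}$.

An $\eta$-run with constant action $u^*$ can start at $-1/4$, approach $x^*$, jump across it, and stop when it first exceeds $1/4$. A $1/8$-shadow with action $u^*$ would have to cross the equilibrium $x^*$. This is impossible for any choice of durations.

(c) Identify $\mathbb R^2$ with $\mathbb C$. Let $f^0=(2\pi i+u)x$ and $Z=\{|x|\le1,\ |u|\le\varepsilon\}$ for small $\varepsilon>0$. Plants close to $f^0$ satisfy $\|\partial_xf\|<2\pi+2\varepsilon$ along their solutions from $Z$. They have equilibria $x(u)$ near $0$, with an eigenvalue that is $C^1$-close to $u\mapsto2\pi i+u$.

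So for some $u$ with $|u|<\varepsilon$, the Jacobian $L$ at $x(u)$ has eigenvalues $\pm2\pi i$. Then $e^L=I$ and $\int_0^1e^{tL}dt=0$. The constant run with any constant $\lambda\ne0$ is blind. ∎

Part (c) is the classical loss of controllability under resonant sampling [25]. Two inputs make it persist under perturbation.

## 6 Applications

We first derive invariants from the transfer property (Section 6.1) and then return to the highway (Section 6.2).

### 6.1 Invariants from Tolerance

For a memoryless controller, regard $\mathsf{ctrl}$ as a subset of $Z$, and $\mathsf{init}$ and $\mathsf{safe}$ as sets $I,S\subset\mathbb R^n$. Let

$$\mathrm{Post}(J)=\{F(x,u): x\in J,\ (x,u)\in\mathsf{ctrl}\}.$$

The grid construction below is known for systems with a disturbance in every variable [7,8]. Theorem 1 makes it available under the weaker hypothesis (i).

**Corollary 1 (Box Invariants).** *Let $f$ be a plant without a blind run in $Z$. For a memoryless controller, the following are equivalent.*

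*(i) It is safe with some tolerance $\delta>0$.*

*(ii) For some $\eta>0$, it is safe in all simulators of accuracy $\eta$.*

*(iii) There are $\varepsilon>0$ and a finite union $Q$ of rational boxes with $\mathrm{Post}(I\cup Q)^\varepsilon\subset Q$ and $I\cup Q\subset S$.*

*Suppose moreover that $f$ is polynomial, $Z$ is a box, and $\mathsf{ctrl},I,S$ are semialgebraic, all with rational coefficients. Then (i) is semi-decidable.*

*Proof.* Theorem 1(a) and Lemma 1 show that (i) implies (ii).

Assume (ii), and let $\mathcal R\subset S$ be the set of states reached by simulators of accuracy $\eta$. Then $\mathrm{Post}(\mathcal R)$ is bounded and $\mathrm{Post}(\mathcal R)^\eta\subset\mathcal R$. Take a rational grid whose cubes have diameter at most $\eta/2$. Let $Q$ be the union of the cubes that meet $\mathrm{Post}(\mathcal R)^{\eta/2}$. Then $I\cup Q\subset\mathcal R$, which gives (iii) with $\varepsilon=\eta/2$.

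Assume (iii). In $\mathsf{model}_\delta$, the next observation is within $O(\delta)$ of $F(\hat x,u)$, uniformly on $Z$. So for small $\delta$, the formula $\hat x\in I\cup Q\ \wedge\ |\hat x-x|\le\delta$ is a loop invariant. This proves (i).

For semi-decidability, enumerate $Q$ and rational $\varepsilon>0$. By validated integration, compute a polynomial map $\Psi$, for instance an Euler iterate, within $\varepsilon$ of $F$ on $Z$. Decide in real arithmetic whether (iii) holds with $\Psi$ in place of $F$ and margin $2\varepsilon$. Success implies (iii) with margin $\varepsilon$. Conversely, (iii) with margin $3\varepsilon$ implies success. ∎

ReLU networks with rational weights and an argmax output are semialgebraic, so they are covered.

### 6.2 Euler Crashes on the Highway

Between its speed limits, each car in [1] follows $q'=s$, $s'=u$, with position $q$ and speed $s$. Here $\det(B,AB)=-T^3\ne0$. Equations (1) and (2) at two consecutive steps force $\lambda=0$, so there is no blind run.

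For this plant the shadow is explicit and needs no timing tolerance. One cycle of Euler's method gives

$$q_{k+1}=q_k+Ts_k+\tfrac12T^2u_k+e_k,\qquad s_{k+1}=s_k+Tu_k,\qquad e_k=-\tfrac12Thu_k.$$

Put $e_{-1}=e_{-2}=0$. Substitution shows that the positions, speeds and accelerations

$$q_k-e_{k-1}-\tfrac12e_{k-2},\qquad s_k+\frac{e_{k-2}}T,\qquad u_k+\frac{e_{k-1}-e_{k-2}}{T^2}$$

form an exact run. For the values $T=1$ and $|u|\le5$ used in [1], the three deviations are at most $3.75h$, $2.5h$ and $5h$, for trips of any length. These bounds concern the dynamics without speed saturation.

This is consistent with the Euler crashes in [1]. The model there reads the state exactly, and the simulated emergency brake uses exactly the weakest deceleration that the proof allows. So that proof has no tolerance in our sense.

## 7 What Remains of the Model2Simulation Gap

For generic smooth, fast-sampled plants, tolerances on sensing, actuation and reaction time account for all sufficiently small simulation errors, however long the run. The source of the error plays no role. The same guarantee therefore covers a physical system whose motion over each cycle stays within $\eta$ of the model's.

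Our results concern safety at the sampling instants, and they do not repair large discrepancies such as the mismatched action space found in [1]. Nor do they cover discrete events inside a cycle, such as speed saturation. We have not determined whether Theorem 2 holds within structured classes such as control-affine or underactuated mechanical plants, or for sampling bounds between $\pi$ and $2\pi$. Theorem 1 applies to all of these smooth plants and reduces each question to the existence of blind runs.
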